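# Admissibility of Maximum Likelihood and the Rank of the Log Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We evaluate the maximum likelihood estimator of a $d$-dimensional parameter by its Kullback–Leibler risk, beyond the second order. The rank of a model is the dimension of the space spanned by its log likelihoods, modulo constants. Under smoothness, moment and consistency conditions, if the rank exceeds $d(d+3)/2$, a change in the estimator confined to a compact set improves the asymptotic risk at order $n^{-4}$ or earlier. When the conditions hold uniformly, as on a compact parameter manifold, maximum likelihood is then inadmissible for every large $n$. The bound on the rank and the exponent are both sharp. At the smallest possible rank, $d+1$, no such change gives an improvement of any polynomial order, and on a compact manifold maximum likelihood is admissible for every $n$. For $d=1$ these are the only two cases. The correlation coefficient and a normal mixture serve as examples.*

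## 1 Introduction

The parameter $x$ ranges over a connected smooth $d$-dimensional manifold $D$ without boundary, for example a domain in $R^d$. The observations $y_1,\dots,y_n$ are independent with density $f(y|x)>0$, infinitely differentiable in $x$. Write
$$\ell_y=\log f(y|\cdot),\qquad \bar\ell=\frac1n\sum_i\ell_{y_i},\qquad k_x=E_x\ell_y .$$
These are functions on $D$, taken modulo additive constants. The Kullback–Leibler loss of an estimate $a\in D$ is $L(a,x)=k_x(x)-k_x(a)$. Let $\hat x$ maximize the likelihood whenever a maximum exists. The *gain* of another estimator $\delta$ with values in $D$ is
$$G_n(\delta,x)=E_x[L(\hat x,x)-L(\delta,x)].$$

Let $\mathcal S$ be the support of the distribution of $\ell_y$ in $C^\infty(D)$ modulo constants; it does not depend on $x$. Let $\mathcal E$ be its closed linear span. The *rank* of the model is $r=\dim\mathcal E$, a variant of the rank of Dynkin [Dy51]. Finite rank means that almost surely
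$$\log f(y|x)=c(y)+\langle t(y),\eta(x)\rangle,\qquad \eta(x)\in R^r. \tag{1}$$
A full exponential family has $r=d+1$, since its cumulant function is counted. A model that is not a curved exponential family has $r=\infty$.

Hartigan [Ha10] classifies estimators by the $n^{-2}$ term of the risk. When his maximum likelihood prior [Ha98] exists, that term cannot distinguish $\hat x$ from a Bayes estimator. In exponential families the two agree exactly. We ask in which other models the agreement can persist, and show that admissibility severely restricts the rank. Under Condition $A$ of Section 2:

- If $r>d(d+3)/2$, a local modification of $\hat x$ gains at order $n^{-4}$ or earlier. Under the uniform Condition $\bar A$, $\hat x$ is inadmissible for all large $n$ (Theorems 1, 3 and 4).
- If $r=d+1$, no local modification gains at any polynomial order. On compact $D$, $\hat x$ is admissible for all $n$ (Theorem 6).
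- On compact $D$, the best uniform gain over all estimators is either asymptotic to $c\,n^{-m}$, with $m$ and $c$ given by a recursion, or smaller than every power of $n$ (Theorem 2).

For $d=1$ the first two cases are exhaustive. For $d\ge2$ we do not classify the intermediate ranks.

The second order theory is developed in Brown [Br79], Ghosh and Sinha [GS81], Levit [Le85] and [Ha98, Ha10]. Butler and Levit [BL07] treat a normal mean on a manifold. The case $m=2$ below is essentially Hartigan's, and the use of divergences to redistribute risk comes from this literature. Optimality of adjusted maximum likelihood through order $n^{-2}$ is the subject of Efron [Ef75] and of Pfanzagl and Wefelmeyer [PW78]. The closest earlier result I know is that of Kano [Ka97], who showed in curved exponential families that this optimality can fail at the next order. What is added here is the bound on the rank, the passage to exact inadmissibility, and the comparison with arbitrary estimators.

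The number $d(d+3)/2$ also occurs in Kuiper's theorem on tight immersions [CR85]. Our proof of the bound was suggested by the geometry of submanifolds with constant principal curvatures [HOT91], but uses none of its results.

## 2 Matching priors to all orders

Distances, gradients and the exponential map refer to the Fisher information $g$. Let $\|\ell\|_{s,F}$ be the supremum on $F$ of the derivatives of $\ell$ of orders $1$ to $s$. We write $O(n^{-\infty})$ for a quantity smaller than every power of $n$.

**Condition $A$:**

1. Distinct parameters give distinct distributions, and $g$ is positive definite.
2. For each compact $F$ and all $s,q$, $\ \sup_{x\in F}E_x\|\ell_y\|_{s,F}^q<\infty$.
3. For each $\varepsilon>0$, with probability $1-O(n^{-\infty})$ uniformly on compact sets, $\hat x$ is a maximizer within distance $\varepsilon$ of $x$.

**Condition $\bar A$:** Condition $A$ holds, with part 3 uniform on $D$. Each point is the centre of a chart, a closed unit ball, on which $g$, $g^{-1}$ and the moments in part 2 have bounds independent of the chart. For some $C$ and every $\lambda$,
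$$|\operatorname{grad}_aL(a,x)|\le Ce^{C\operatorname{dist}(a,x)},\qquad \limsup_n\sup_xE_xe^{\lambda\operatorname{dist}(\hat x,x)}<\infty .$$

Condition $A$ is assumed throughout. Part 2 permits differentiation under the integral, so $k_x$ and the moments of derivatives of $\ell_y$ are smooth in $x$. On compact $D$, parts 1 and 2 imply $\bar A$, by the moment bound in the proof of Lemma 1.

We have $dk_x(x)=0$. The derivative $\partial_ik_x$ with respect to the subscript has differential $(g_{ij})_j$ at $x$. Therefore the function
$$\nu_x(\ell)=\ell-\sum\nolimits_{ij}g^{ij}\,\partial_j\ell(x)\,\partial_ik_x$$
has a critical point at $x$. Let $Z_x$ be the closed span of the *residuals* $\nu_x(\ell)-k_x$, $\ell\in\mathcal S$. Let $\zeta_x$ be a centred Gaussian vector with the covariance, under $x$, of the derivatives at $x$ of $\nu_x(\ell_y)-k_x$. Only finitely many derivatives are used at a time. The support of $\zeta_x$ is the space of such derivatives of members of $Z_x$, which we also denote by $Z_x$.

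Fix a compact set $F$, a smooth connected relatively compact neighbourhood $U$ of $F$, and a large $s$. Let $\mathcal G$ be the event
$$\hat x\in F,\qquad d\bar\ell(\hat x)=0,\qquad \|\bar\ell-k_{\hat x}\|_{s,U}\le n^{-1/4}.$$
Let $\hat z$ be the vector of derivatives of $\sqrt n(\bar\ell-k_{\hat x})$ at $\hat x$, up to order $s$. On $\mathcal G$ we have $\hat z\in Z_{\hat x}$ almost surely, because $\bar\ell=\nu_{\hat x}(\bar\ell)$.

**Lemma 1:** *Let $\Phi(x,a,z)$ be smooth in $(x,a)$, polynomial in $z$, and zero for $a\notin F$. Then $E_x[\Phi(x,\hat x,\hat z)1_{\mathcal G}]$ has an expansion to any order in powers of $n^{-1/2}$, uniformly on compact sets. The coefficients are smooth, vanish outside $F$, and do not depend on the choice of $\mathcal G$. The first is $E\Phi(x,x,\zeta_x)$.*

**Proof:** Put $\xi=\sqrt n(\bar\ell-k_x)$. By the inequalities of Sobolev and Rosenthal, all moments of $\|\xi\|_{s,U}$ are bounded, for every $s$. So, outside an event of probability $O(n^{-\infty})$, $\|\xi\|_{s,U}\le n^{1/6}$ and $\hat x$ is a critical point near $x$. If also $\hat x\in F$, then $\operatorname{dist}(\hat x,x)=O(n^{-1/3})$ and $\mathcal G$ occurs. The exceptional event is negligible, since $\Phi1_{\mathcal G}$ is bounded by a power of $n$.

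Apply Taylor's formula to $dk_x(\hat x)+n^{-1/2}d\xi(\hat x)=0$, as in [BG78]. To any order, $\hat x-x$ and $\hat z$ are polynomials in $n^{-1/2}$ and the derivatives of $\xi$ at $x$, with coefficients smooth in $x$. The remainders are bounded by the next power of $n^{-1/2}$ times a polynomial in the norms of $\xi$. The leading term of $\hat z$ is the normalized sum of residuals. Finally, moments of normalized sums are polynomials in $n^{-1/2}$ with the Gaussian moments as leading terms. ∎

Let $u_a(x)$ be the gradient of $k_x$ at $a$. It vanishes at $x=a$, and its derivative there is the identity. In an orthonormal basis it gives coordinates near $a$. For a function $\ell$ with a critical point at $a$, define matrices, using these coordinates, by
$$H(\ell)_{kl}=-\partial_k\partial_l\ell(a),\qquad T_j(\ell)_{kl}=\partial_j\partial_k\partial_l\ell(a).$$
Then $H(k_a)=I$. Put $K_j=T_j(k_a)$.

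Consider priors
$$p_n=\exp(\phi_0+n^{-1/2}\phi_1+\cdots)\,dv,\qquad p=e^{\phi_0}dv,$$
where $dv$ is Jeffreys' measure and the sum has finitely many smooth terms. We always cut $p_n$ off smoothly inside $U$, leaving it unchanged near $F$. Let $\bar u$ be the posterior mean of $u_{\hat x}(x)$.

On $\mathcal G$ we have $\bar\ell(x)-\bar\ell(\hat x)\le-c\operatorname{dist}(x,\hat x)^2$ throughout $U$. Laplace's method therefore expands $\bar u$ uniformly in powers of $1/n$. The coefficients are smooth functions of the derivatives of $\bar\ell$ and $\log p_n$ at $\hat x$. For the prior $p$, with density written in the coordinates $u_a$, the first term is $\Psi(\bar\ell)/n$, where
$$\Psi(\ell)=H^{-1}\Big(\partial_j\log p+\tfrac12\operatorname{tr}H^{-1}T_j\Big)_j. \tag{2}$$
Expanding these coefficients about $k_{\hat x}$ gives, for any $M$ and large enough $s$,
$$\bar u=\sum_{m=2}^Mn^{-m/2}P_m(\hat x,\hat z)+O\big(n^{-(M+1)/2}(1+|\hat z|)^M\big). \tag{3}$$
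The vector $P_m(a,z)$ is smooth in $a$ and polynomial in $z$. Two properties follow from the construction.

**(a)** $P_m$ has degree at most $m-2$. Its part of degree $m-2$ is the Taylor term of that degree in $\Psi(k_a+z)$.

**(b)** $P_m$ involves only $\phi_0,\dots,\phi_{m-2}$. The last enters as the additive term $\operatorname{grad}\phi_{m-2}$.

The *order* of the model is the largest $m\ge2$, possibly infinite, for which the prior can be chosen so that $P_2,\dots,P_{m-1}$ vanish on every $Z_a$. By (b) it is found recursively. The recursion stops when $P_m$ is nonconstant on some $Z_a$, or is a vector field that is not a gradient. The equation $P_2=0$ defines the maximum likelihood prior of [Ha98].

A *decision function* is a tangent vector $b(a,z)$, smooth in $a$, polynomial in $z$, and zero for $a\notin F$. Write $\bar b(a)=Eb(a,\zeta_a)$, let $\operatorname{div}_p$ be divergence with respect to $p$, and put
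$$\Lambda(b,x)=E_x[\langle u_{\hat x}(x),b(\hat x,\hat z)\rangle1_{\mathcal G}].$$

**Lemma 2:** *For any prior,*
$$\Lambda(b,x)=n^{-1}\big(\langle\bar b,P_2\rangle-\operatorname{div}_p\bar b\big)+O(n^{-3/2}). \tag{4}$$
*If $P_2,\dots,P_{m-1}$ vanish on every $Z_a$, then*
$$\int\Lambda(b,x)\,p_n(dx)=n^{-m/2}\int E\langle b,P_m\rangle(x,\zeta_x)\,p(dx)+O(n^{-(m+1)/2}). \tag{5}$$

**Proof:** Conditioning on the data replaces $u_{\hat x}(x)$ by $\bar u$ on the left of (5). Now use (3) and Lemma 1.

Next apply (5) with $m=2$ to the prior $\psi p$, for any smooth $\psi>0$. By (b),
$$\int\Lambda\,\psi p=n^{-1}\int\langle\bar b,\psi P_2+\operatorname{grad}\psi\rangle\,p+O(n^{-3/2}).$$
Integration by parts identifies the first three coefficients in the expansion of $\Lambda$ given by Lemma 1. This proves (4). ∎

## 3 An estimator beating maximum likelihood

Call $\delta_n$ a *local modification* if, for some fixed compact set, $\delta_n=\hat x$ unless both estimates lie in that set. An improvement of this kind cannot be obtained by moving risk out to the boundary of $D$.

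**Theorem 1:** *Assume Condition $A$.*

*(i) If the order is $m<\infty$, then for each compact $F_0$ there are $c>0$ and a local modification such that, uniformly on compact sets,*
$$G_n(\delta_n,x)\ge n^{-m}\big(c\,1_{F_0}(x)-O(n^{-1/2})\big).$$

*(ii) If $F_0$ has an interior point, no local modification achieves this with an exponent smaller than the order.*

**Proof:** Take $\delta_n=\exp_{\hat x}\beta$, where $\beta=n^{-m/2}b(\hat x,\hat z)1_{\mathcal G}$ and $b$ has degree at most $m-2$. Then $\beta\to0$ uniformly. The Hessian of $k_x$ at $a$ is $-g+O(\operatorname{dist}(a,x))$. Hence
$$G_n(\delta_n,x)=n^{-m/2}\Lambda(b,x)-\tfrac12n^{-m}E|b(x,\zeta_x)|^2+O(n^{-m-1/2}). \tag{6}$$

*The case $m\ge3$.* Choose the prior so that $P_2,\dots,P_{m-1}$ vanish. There is a decision function $b_0$ with
$$\operatorname{div}_p\bar b_0=0,\qquad J=\int E\langle b_0,P_m\rangle\,p>0.$$
If $P_m$ is nonconstant on some $Z_a$, take a cutoff function times $P_m-\bar P_m$. Otherwise $P_m$ is a vector field that is not a gradient. De Rham's theorem then supplies a compactly supported divergence-free field not orthogonal to it.

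Let $w\ge1_{F_0}$ be smooth, nonzero and compactly supported. Scale $b_0$ down until the number $c$ defined by
$$c\int w\,p=J-\tfrac12\int E|b_0|^2p \tag{7}$$
is positive. We seek $b=b_0+\sum_{i=1}^{m-2}n^{-i/2}W_i$, with compactly supported vector fields $W_i$. By Lemma 1 and (4),
$$\Lambda(b,x)=\sum_{i=1}^{m-2}n^{-1-i/2}(\gamma_i-\operatorname{div}_pW_i)+O(n^{-(m+1)/2}),$$
where $\gamma_i$ is smooth, compactly supported, and determined by $b_0,W_1,\dots,W_{i-1}$.

Suppose the terms before the $i$th have been cancelled. Comparison with (5) shows that $\int\gamma_i\,p=0$ if $i<m-2$, and that $\int\gamma_i\,p=J$ if $i=m-2$. On a connected manifold, a smooth compactly supported function with integral zero is the divergence of a compactly supported field. We may therefore solve successively
$$\operatorname{div}_pW_i=\gamma_i\quad(i<m-2),\qquad \operatorname{div}_pW_{m-2}=\gamma_{m-2}-\tfrac12E|b_0|^2-cw.$$
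Now (6) gives $G_n=n^{-m}(cw+O(n^{-1/2}))$.

*The case $m=2$.* For a vector field $b$, (4) and (6) give $G_n=n^{-2}Q(b)+O(n^{-5/2})$, where
$$Q(b)=\langle b,P_2\rangle-\operatorname{div}_pb-\tfrac12|b|^2 .$$
Choose a smooth connected relatively compact open set $\Omega\supset F_0$ on which $P_2$ is not a gradient. Take $\Omega=D$ if $D$ is compact. Let $\lambda$ be the lowest eigenvalue in $L^2(\Omega,p)$ of the form
$$\tfrac12\int_\Omega|2\operatorname{grad}w+wP_2|^2p-\varepsilon\int_{\partial\Omega}w^2p .$$
Its eigenfunction $w$ is smooth and positive on $\bar\Omega$. For $\varepsilon=0$ we have $\lambda>0$, since otherwise $P_2=-2\operatorname{grad}\log w$. So $\lambda>0$ for some $\varepsilon>0$.

Put $b=P_2+2\operatorname{grad}\log w$. The Euler equations say that $Q(b)=\lambda$ and that the outward component of $b$ on $\partial\Omega$ is $\varepsilon$. Let $\chi$ be a function of the distance to $\partial\Omega$ that falls from $1$ to $0$ in a thin collar inside $\Omega$. Then
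$$Q(\chi b)=\lambda\chi+\tfrac12\chi(1-\chi)|b|^2-\langle\operatorname{grad}\chi,b\rangle\ge\lambda\chi .$$
This proves (i).

*Optimality of the order.* Suppose that $P_2,\dots,P_{m-1}$ vanish. Let $F$ contain $F_0$ and the compact set of the modification, and let $\bar k$ be the posterior mean of $k_x$. On $\mathcal G$, the gradient of $\bar k$ at $\hat x$ is $\bar u=O(n^{-1})$, and $\|\bar k-k_{\hat x}\|_{3,U}=O(n^{-1/2})$. Since $k_{\hat x}$ has a unique nondegenerate maximum at $\hat x$,
$$\sup_{a\in F}[\bar k(a)-\bar k(\hat x)]\le\tfrac12|\bar u|^2(1+O(n^{-1/2})).$$
The left side bounds the posterior gain of the modification. The event $\{\hat x\in F\}\setminus\mathcal G$ contributes $O(n^{-\infty})$. Thus
$$\int G_n(\delta_n,x)\,p_n(dx)\le\tfrac12n^{-m}\int E|P_m|^2p+O(n^{-m-1/2}), \tag{8}$$
with the prior cut off as before. This proves (ii). ∎

## 4 Decision theory for exact risks

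On compact $D$ every estimator is a local modification. Let $\Gamma_n=\sup_\delta\inf_xG_n(\delta,x)$ be the best uniform gain.

**Theorem 2:** *Assume Condition $A$ with $D$ compact. If the order is infinite, then $\Gamma_n=O(n^{-\infty})$. If it is $m<\infty$, then*
$$\Gamma_n=c_mn^{-m}(1+O(n^{-1/2})),\qquad c_m=\min_{\phi_{m-2}}\ \tfrac12\int E|P_m(x,\zeta_x)|^2p(dx)>0,$$
*where $P_2,\dots,P_{m-1}$ vanish and $p$ has total mass one.*

**Proof:** The upper bounds follow from (8). For $m=2$, the eigenvalue $\lambda$ above equals $c_2$, and $Q(b)=\lambda$ everywhere. For $m\ge3$, the minimizing $\phi_{m-2}$ solves the Poisson equation $\operatorname{div}_p\bar P_m=0$. Take $b_0=P_m$ and $w=1$ in (7), so that $c=c_m$. ∎

For example, when $m=3$, formula (2) gives
$$c_3=\frac18\int\sum_jE_x\big\{\operatorname{tr}T_j(z)-\operatorname{tr}H(z)K_j\big\}^2\,p(dx),\qquad z=\nu_x(\ell_y)-k_x ,$$
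where $p$ is the maximum likelihood prior.

On noncompact $D$, a small part of the gain must be carried out to infinity.

**Theorem 3:** *Assume Condition $\bar A$, and let the order be $m<\infty$. There are estimators $\delta_n$ and a positive function $h$ such that, for all large $n$,*
$$G_n(\delta_n,x)\ge n^{-m}h(x)\quad\text{for every }x\in D .$$
*In particular $\hat x$ is inadmissible for all large $n$.*

**Proof:** Let $\tau$ be the field $P_2$ for Jeffreys' prior. In the charts of Condition $\bar A$, the derivatives of $g$ and $\tau$ are uniformly bounded. The metric is complete. Fix a smooth compactly supported $\psi\ge0$, not zero. By exhaustion and the maximum principle, there is a solution of
$$h-\Delta h+\langle\tau,\operatorname{grad}h\rangle=\psi,\qquad 0<h\le\max\psi .$$
The Harnack and Schauder estimates [GT01] bound each derivative of $h$ in these charts by a constant times $h$. In particular $h(a)\le h(x)e^{\lambda\operatorname{dist}(a,x)}$ for some $\lambda$.

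Let $\beta_1$ be the perturbation of Theorem 1 for $F_0=\operatorname{supp}\psi$. Put
$$\beta_2=-\varepsilon n^{1-m}\operatorname{grad}h(\hat x),\qquad \beta=\tfrac12(\beta_1+\beta_2),\qquad\delta_n=\exp_{\hat x}\beta .$$
Let $\mathcal N$ be the event that $\hat x$ is a maximizer within a small fixed distance of $x$. Everywhere $|\beta|\le Ch(\hat x)$, so the change in loss is at most $Ch(x)e^{C\operatorname{dist}(\hat x,x)}$. By Cauchy–Schwarz and $\bar A$, the complement of $\mathcal N$ contributes $O(n^{-\infty})h(x)$ to the gain. Taylor's formula on $\mathcal N$ then gives, uniformly on $D$,
$$G_n=q(\beta)+O(n^{-m-1/2}h),\qquad q(\beta)=E_x\big[(\langle u_{\hat x}(x),\beta\rangle-\tfrac12|\beta|^2)1_{\mathcal N}\big].$$

The proof of Theorem 1 shows that
$$q(\beta_1)\ge n^{-m}\big(c1_{F_0}-O(n^{-1/2}h)\big).$$
Indeed $h$ is bounded below on compact sets, and $\beta_1=0$ on $\mathcal N$ when $x$ lies outside a certain compact set.

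Under $\bar A$, the proof of Lemma 1 has the same constants in every chart. So (4) applies to the field $-\operatorname{grad}h$, with remainder $O(n^{-3/2}h)$. Since $m\ge2$ and $h$ is bounded,
$$q(\beta_2)\ge\varepsilon n^{-m}\big(h-\psi-C\varepsilon h-O(n^{-1/2}h)\big).$$
Choose $\varepsilon$ so that $\varepsilon\psi\le c$ and $C\varepsilon\le\frac14$. As $q$ is concave, $G_n\ge\frac14\varepsilon n^{-m}h$ for large $n$. Rescale $h$. ∎

## 5 When is the order at most four?

**Theorem 4:** *Assume Condition $A$. If the order exceeds $4$, each member of $\mathcal E$ is determined by its first and second derivatives at any one point. Consequently*
$$r\le d(d+3)/2 .$$
*For $d=1$ the same conclusion holds if the order exceeds $3$.*

**Proof:** For $z\in Z_a$, put $A=H(z)$ and $B_j=T_j(z)$. By (a), the Taylor terms of degrees $0$, $1$ and $2$ in $\Psi(k_a+z)$ vanish on $Z_a$. Multiplying (2) by $I+A$, we see that the same holds for
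$$\partial_j\log p+\tfrac12\operatorname{tr}\big[(I+A)^{-1}(K_j+B_j)\big].$$
The terms of degrees $1$ and $2$ give
$$\operatorname{tr}B_j=\operatorname{tr}AK_j,\qquad \operatorname{tr}AB_j=\operatorname{tr}A^2K_j. \tag{9}$$
When $d=1$, the first identity implies the second.

For any $\ell\in\mathcal E$, the function $\nu_a(\ell)$ has the form $\lambda k_a+z$ with $z\in Z_a$. Its matrices are $H=\lambda I+A$ and $T_j=\lambda K_j+B_j$. By (9),
$$\operatorname{tr}HT_j=\lambda^2\operatorname{tr}K_j+2\lambda\operatorname{tr}AK_j+\operatorname{tr}A^2K_j=\operatorname{tr}H^2K_j. \tag{10}$$

Fix $\ell\in\mathcal E$ and work in a fixed chart. Let $\sigma(x)=d\ell(x)$, and let $H(x)$ be minus the Hessian of $\nu_x(\ell)$ at $x$. Put $\rho=|\sigma|+|H|$. All the bounds that follow are locally uniform.

The definition of $\nu_x$ gives $\partial\sigma=-H+O(|\sigma|)$. It also shows that the derivative of $\nu_x(\ell)$ with respect to the subscript $x$ is $O(\rho)$ in the local $C^2$ norm. Moreover, at the critical point $x$, the third derivatives of $\nu_x(\ell)$ in the chart differ from the tensor $T$ by $O(|H|)$. Therefore
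$$\partial_jH=-T_j+O(\rho).$$
By (10),
$$\partial_j|H|^2=-2\operatorname{tr}HT_j+O(\rho^2)=O(\rho^2).$$
Thus the smooth function $e=|\sigma|^2+|H|^2$ satisfies $|de|\le Ce$ locally. By Gronwall's inequality its zero set is open, and it is also closed.

If the first two derivatives of $\ell$ vanish at one point, then $e=0$ there, and hence on all of $D$. So $\ell$ is constant. There are $d+d(d+1)/2$ such derivatives. ∎

A bias correction does not remove the obstruction. For a smooth vector field $v$, let $\tilde x=\exp_{\hat x}(v(\hat x)/n)$, with $\tilde x=\hat x$ where this is undefined.

**Theorem 5:** *Assume Condition $A$. Suppose the model is not a curved exponential family with a sufficient statistic of dimension at most $d(d+3)/2$. Then the conclusion of Theorem 1(i) holds for some $m\le4$, with $\tilde x$ in place of $\hat x$. If $D$ is compact, $\tilde x$ is inadmissible for all large $n$.*

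**Proof:** Make the perturbations at $\tilde x$, identifying the tangent spaces at $\hat x$ and $\tilde x$ by parallel transport. Replace $u_{\hat x}(x)$ by the gradient of $k_x$ at $\tilde x$. This is smooth in $1/n$ and equals
$$u_{\hat x}(x)-v/n+O\big(n^{-1}\operatorname{dist}(x,\hat x)+n^{-2}\big).$$
Its posterior mean has an expansion (3) satisfying (a) and (b), with $\Psi-v$ in place of $\Psi$. The proofs of Lemma 2 and Theorem 1(i) use only these properties, so they apply to the order defined by this expansion.

Suppose that this order exceeds $4$. Multiplication by $I+A$ turns $v$ into a polynomial of degree one, so the second identity in (9) still holds. Let $\mathcal E_0$ be the closed span of differences of members of $\mathcal S$. For $\ell\in\mathcal E_0$ we have $\nu_a(\ell)\in Z_a$, so (10) holds with $\lambda=0$. The Gronwall argument gives $\dim\mathcal E_0\le d(d+3)/2$. This is the excluded exponential family representation. ∎

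## 6 When is maximum likelihood Bayes?

The functions $k_x,\partial_1k_x,\dots,\partial_dk_x$ are independent members of $\mathcal E$, so always $r\ge d+1$. At this minimal rank, the posterior mean identity for exponential families [DY79] extends to curved models.

**Theorem 6:** *Assume Condition $A$ and $r=d+1$. Then the order is infinite. If $D$ is compact, $\hat x$ is Bayes for a single prior, and admissible, for every $n$.*

**Proof:** In (1) put $\mu(x)=E_xt(y)$, so that $k_x=\langle\mu(x),\eta\rangle$. Then
$$\langle\mu,\partial_i\eta\rangle=0,\qquad g_{ij}=\langle\partial_i\mu,\partial_j\eta\rangle=-\langle\mu,\partial_i\partial_j\eta\rangle .$$
So $\eta$ is a locally strictly convex hypersurface in $R^{d+1}$ with outward normal $\mu$. Take the prior $p=dA/|\mu|$, where $dA$ is surface area.

Here $Z_a$ consists of multiples of $k_a$. The components of $u_a(x)$ have the form $\langle\mu(x),v\rangle$, with $v$ tangent to the hypersurface at $\eta(a)$. For $\lambda>0$, the integral
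$$\int\langle\mu(x),v\rangle\,e^{n\lambda k_a(x)}p(dx)$$
is the flux of the field $e^{n\lambda\langle\mu(a),\eta\rangle}v$ through the hypersurface. This field is divergence-free and tangent to the hyperplanes orthogonal to $\mu(a)$. Its flux through a small cap cut off by such a hyperplane is therefore zero. The rest of the cut-off integral is exponentially small relative to the posterior normalizing constant. Hence all the Laplace coefficients vanish at $\lambda k_a$, and every $P_m$ vanishes on $Z_a$.

Now let $D$ be compact. Each $\eta(x)$ is the unique maximizer of $\langle\mu(x),\cdot\rangle$ on $\eta(D)$. So $\eta(D)$ is a closed embedded hypersurface in the boundary of its convex hull $B$, and must be that whole boundary. With $S=\sum_it(y_i)$, the divergence theorem gives
$$\int\mu(x)e^{\langle S,\eta(x)\rangle}p(dx)=S\int_Be^{\langle S,\eta\rangle}d\eta .$$
The posterior mean of $\mu$ is thus a positive multiple of $S$. Minimizing posterior loss is the same as maximizing $\langle S,\eta(a)\rangle$, so $\hat x$ is Bayes. The prior has full support and all risk functions are continuous. Hence $\hat x$ is admissible. ∎

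No symmetry is needed here. Any compact regular level surface of the cumulant function, inside the natural parameter space of a minimal exponential family, is an example.

*The bound $d(d+3)/2$ is attained.* Take the Watson model $f(y|x)\propto\exp(\kappa\langle x,y\rangle^2)$, where $\kappa>0$ is known, $y\in S^d$, and $x$ is an axis in real projective $d$-space. Then $\mathcal E$ is the space of quadratic forms modulo $|x|^2$, of dimension $d(d+3)/2$. The estimate $\hat x$ is a leading eigenvector of $S=\sum y_iy_i'$.

By symmetry, $k_x(a)$ is a positive multiple of $\langle x,a\rangle^2$. The Bayes estimates for the uniform prior are therefore the leading eigenvectors of the posterior mean of $xx'$. Changing signs of coordinates shows that this matrix is diagonal in an eigenbasis of $S$. Interchanging two coordinates shows that its entries are ordered as the eigenvalues of $S$. So $\hat x$ is Bayes, and admissible, for every $n$.

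*The exponent $4$ is attained.* Let $D=S^2$ and $y\sim N(\eta(x),I_7)$, where $\eta$ is an orthonormal basis of spherical harmonics of degree three. The rank is $7>5$, so the order is at most $4$.

Symmetry under the half turn about $a$ shows that $K_j=0$ and that $P_2=0$ for the uniform prior. It also shows that $u_a$ agrees with geodesic coordinates to second order. For $z\in Z_a$, the quantity $\operatorname{tr}T_j(z)$ is then a multiple of $\partial_j\Delta z(a)$. This vanishes, because $z$ is an eigenfunction of $\Delta$ with a critical point at $a$. Thus $P_3=0$ for the uniform prior, and the order is exactly $4$.

## 7 One dimension

For $d=1$, the numbers $d+1$ and $d(d+3)/2$ coincide.

**Theorem 7:** *Assume Condition $A$ with $d=1$. If $r=2$, the order is infinite. Otherwise it is at most $3$, and exactly $3$ when $D$ is an interval; under $\bar A$, $\hat x$ is then inadmissible for all large $n$. When $D$ is a circle, the following are equivalent:*

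- *$\hat x$ is admissible for infinitely many $n$;*
- *$\hat x$ is admissible for every $n$;*
- *$r=2$.*

**Proof:** Combine Theorems 3, 4 and 6. On an interval, $P_2$ is always a gradient. ∎

Rank two includes the exponential families. It also includes a bivariate normal mean on a circle, and Fisher's pair of exponential variables with means $x$ and $1/x$. On an interval, infinite order does not settle exact admissibility, since the boundary effects studied in [Ha10] remain.

For a smooth positive identifiable location family on the circle, $\mathcal E$ is translation invariant. It has dimension two only for the von Mises density. In every other such family, $\hat x$ is inadmissible for all large $n$.

Now consider the correlation $\rho=\tanh x$ of a bivariate normal distribution with zero means and unit variances. The normalized sum and difference $Y_1,Y_2$ are independent, with log variances $\alpha_1=\log(1+\rho)$ and $\alpha_2=\log(1-\rho)$. Thus
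$$\ell_y=-\tfrac12\sum_{i=1}^2(\alpha_i+Y_i^2e^{-\alpha_i}),$$
and the rank is three.

To check $\bar A$, note that $g=1+\rho^2$ and that all derivatives of the $\alpha_i$ in $x$ are bounded. This gives the conditions on the charts and on the loss. Let $M_i$ be the sample mean of $Y_i^2e^{-\alpha_i(x)}$, a $\chi^2_n/n$ variable. Put
$$s_i=\alpha_i(\hat x)-\alpha_i(x)-\log M_i,\qquad \omega(s)=s+e^{-s}-1 .$$
The inequality $\bar\ell(\hat x)\ge\bar\ell(x)$ and the identity $\alpha_1-\alpha_2=2x$ give
$$\omega(s_1)+\omega(s_2)\le\sum_i(M_i-1-\log M_i),\qquad 2(\hat x-x)=s_1-s_2+\log(M_1/M_2).$$
Since $\omega(s)>0$ for $s\ne0$ and $\omega(s)\ge|s|-1$, these relations give uniform consistency and the required exponential moments. The maximum likelihood estimate of $\rho$ is therefore inadmissible for all large $n$.

## 8 A mixture model

The mixture studied in [Ha10] has density
$$f(y|x)=\frac{x_2\varphi(y+x_1)+x_1\varphi(y-x_2)}{x_1+x_2},\qquad x_1,x_2>0,$$
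where $\varphi$ is the standard normal density.

Part 1 of Condition $A$ follows from the linear independence of translates of $\varphi$ and $\varphi'$. Part 2 holds because the derivatives of $\ell_y$ grow polynomially in $y$.

For part 3 we use Wald's argument. The density extends continuously in $x$ to $[0,\infty]^2$ and is bounded by $\varphi(0)$. On the boundary it is a single normal density or zero. So for $x\in D$, each other point of the square has a neighbourhood $N$ with
$$E_x\sup_{a\in N}\big(f(y|a)/f(y|x)\big)^{1/2}<1,$$
and the bound persists for parameters near $x$. A finite cover and Markov's inequality give exponentially small error probabilities.

The rank is infinite. Otherwise the functions $y\mapsto\partial_y[\ell_y(x)-\ell_y(x^0)]$, for a fixed $x^0$, would span a finite-dimensional space. But $\partial_y\ell_y(x)$ is meromorphic in $y$, and its poles nearest the real axis lie at distance $\pi/(x_1+x_2)$. Parameters with distinct large values of $x_1+x_2$ therefore give linearly independent functions.

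By Theorems 1, 4 and 5, maximum likelihood in this model, with or without a smooth bias correction, has a local asymptotic improvement at order $n^{-4}$ or earlier. This holds whatever the correction does near the boundary. The conclusion here is asymptotic only, since we have used only Condition $A$.

## References

[BG78] Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Ann. Statist.* 6, 434–451.

[BL07] Butler, L. T. and Levit, B. (2007). A Bayesian approach to the estimation of maps between Riemannian manifolds. arXiv:0705.2540.

[Br79] Brown, L. D. (1979). A heuristic method for determining admissibility of estimators, with applications. *Ann. Statist.* 7, 960–994.

[CR85] Cecil, T. E. and Ryan, P. J. (1985). *Tight and Taut Immersions of Manifolds.* Pitman.

[DY79] Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. *Ann. Statist.* 7, 269–281.

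[Dy51] Dynkin, E. B. (1951). Necessary and sufficient statistics for a family of probability distributions. *Uspekhi Mat. Nauk* 6, 68–90.

[Ef75] Efron, B. (1975). Defining the curvature of a statistical problem. *Ann. Statist.* 3, 1189–1242.

[GS81] Ghosh, J. K. and Sinha, B. K. (1981). A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. *Ann. Statist.* 9, 1334–1338.

[GT01] Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order.* Springer.

[Ha98] Hartigan, J. A. (1998). The maximum likelihood prior. *Ann. Statist.* 26, 2083–2103.

[Ha10] Hartigan, J. A. (2010). Asymptotic admissibility of priors and elliptic differential equations. arXiv:1003.1170.

[HOT91] Heintze, E., Olmos, C. and Thorbergsson, G. (1991). Submanifolds with constant principal curvatures and normal holonomy groups. *Internat. J. Math.* 2, 167–175.

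[Ka97] Kano, Y. (1997). Beyond third-order efficiency. *Sankhyā A* 59, 179–197.

[Le85] Levit, B. Ya. (1985). Second-order asymptotic optimality and positive solutions of Schrödinger's equation. *Theory Probab. Appl.* 30, 333–363.

[PW78] Pfanzagl, J. and Wefelmeyer, W. (1978). A third-order optimum property of the maximum likelihood estimator. *J. Multivariate Anal.* 8, 1–29.
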